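# Sampling and Approximately Counting Markov Equivalent DAGs Are Equivalent to Orthogonal Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DAGs in a Markov equivalence class can be counted and sampled in polynomial time. We determine how small the polynomial can be for sampling and approximate counting. Both tasks can be solved in nearly quadratic time in the size of the input, and either can be solved in truly subquadratic time if, and only if, the Orthogonal Vectors conjecture is false. In particular, under the Strong Exponential Time Hypothesis, no truly subquadratic algorithm computes the size of a class, estimates it, or draws one roughly uniform member. The lower bounds hold for sparse graphs.

## 1. Introduction

Observational data usually determine a causal DAG only up to its Markov equivalence class (MEC), which is represented by a partially directed graph, the CPDAG (Verma and Pearl, 1990; Andersson et al., 1997). Methods that account for this ambiguity need the size of the class or random members of it. Examples are the design of interventions (He and Geng, 2008) and the estimation of possible causal effects (Maathuis et al., 2009). They call these primitives many times, so the exponent of the running time matters.

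For a long time, all known algorithms were exponential in the worst case (Meek, 1995; He et al., 2015; Talvitie and Koivisto, 2019). Wienöbst, Bannach and Liśkiewicz (2023), cited below as WBL, changed this with the Clique-Picking algorithm. It counts in polynomial time and, used as a preprocessing step, allows sampling in linear time. Liu et al. (2025) accelerated its generation of subproblems, in particular for graphs with few maximal cliques.

On sparse graphs the bound for Clique-Picking is cubic (Table 1), although its graph-theoretic ingredients take linear time. One may thus hope for a linear-time counter, or at least for a sampler that needs no preprocessing. The hardness result of WBL concerns inputs with background knowledge. For CPDAGs we know of no earlier result that stands against this hope.

| | Task | Bound |
|---|---|---|
| Talvitie and Koivisto (2019) | exact counting | $O(k!\,2^kk^2n)$ operations |
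| WBL | exact counting, sampling | $O(p^2M)$ operations |
| This work | approximate counting, almost uniform sampling | time $\tilde O(nM)$ |
| This work | all of the above | not in time $O(M^{2-\varepsilon})$, under the OV conjecture |

*Table 1: The input has $n$ vertices, $m$ edges and size $M=n+m$. Its undirected part has $p$ maximal cliques and clique number $k$. The first two rows count arithmetic operations on long integers.*

### Our Contributions

We show that there is a quadratic barrier, and that it is the same as the barrier for the Orthogonal Vectors problem (OV).

**Theorem 1 (Main).** *The following statements are equivalent.*

1. *The OV conjecture is false.*
2. *For some $\varepsilon>0$, the size of the MEC of a given CPDAG can be approximated within a factor of 2 in randomized time $O(M^{2-\varepsilon})$.*
3. *For some $\varepsilon>0$, a DAG can be drawn within total variation distance $1/2$ of the uniform distribution on this MEC in expected time $O(M^{2-\varepsilon})$, preprocessing included.*

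The theorem follows from two stronger ones. The first is the lower bound.

**Theorem 2.** *Assume the OV conjecture, and fix $\varepsilon,\delta>0$ and $0\le\gamma<1/2$. Even for connected undirected CPDAGs with clique number at most $n^\delta$:*

1. *no algorithm approximates the size of the MEC within a factor of $2^{M^\gamma}$ in time $O(M^{2-2\gamma-\varepsilon})$;*
2. *no algorithm samples from the MEC within total variation distance $0.99$ of uniform in expected time $O(M^{2-\varepsilon})$.*

Hence the preprocessing of WBL cannot be made truly subquadratic, and nearly linear time does not even suffice for a factor of $2^{M^{0.49}}$. The second theorem shows that neither the exponent 2 nor the assumption can be improved.

**Theorem 3.** *Given a CPDAG, one can approximate the size of its MEC within a factor of $1+\rho$, and sample from it within total variation distance $\rho$ of uniform,*

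1. *with $\rho=O(1/M)$ in time $\tilde O(nM)$;*
2. *with $\rho=O(M^{-1/10})$ in time $O(M^{2-\varepsilon})$ for some $\varepsilon>0$, if the OV conjecture is false.*

The 3SUM and APSP hypotheses were recently refuted (Alman and Vassilevska Williams, 2026). The OV conjecture is, to our knowledge, still open, and Theorem 1 is informative whichever way it is decided.

Encoding set families in split graphs is a known source of quadratic lower bounds (Borassi et al., 2016). The new step in Theorem 2 is an amplification under which a single orthogonal pair accounts for almost the whole equivalence class. For Theorem 3 we keep the recursion of WBL but do not count the solutions of its subproblems. Instead we assign one weight to each maximal clique, and show that a balance condition on these weights makes the sampler uniform.

Section 2 fixes notation, and Section 3 states two further consequences of our construction. Section 4 proves Theorem 2 and Section 5 proves Theorem 3. We conclude in Section 6. Some technical proofs are collected in Section 7.

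## 2. Preliminaries

An *acyclic moral orientation* (AMO) of an undirected graph is an acyclic orientation in which the parents of every vertex form a clique. We write $\#\mathrm{AMO}(G)$ for the number of AMOs of $G$. The undirected edges of a CPDAG form a chordal graph $G$, and the members of the MEC correspond bijectively to the AMOs of $G$. Every chordal graph is itself a CPDAG (Andersson et al., 1997). We therefore work with chordal graphs throughout.

Running times refer to a randomized word RAM with words of logarithmic length, and $\tilde O$ hides polylogarithmic factors. Decision and counting algorithms may fail with probability $1/3$. Approximate counts are returned as floating-point numbers.

After complementing one of its two lists of vectors, OV takes the following form.

**Problem 4 (OV).**
*Instance:* Two lists $\mathcal A,\mathcal B$, each of at most $N$ subsets of $[D]=\{1,\dots,D\}$.
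*Result:* Whether $X\subseteq Y$ for some $X\in\mathcal A$ and $Y\in\mathcal B$.

The *OV conjecture*, in its moderate-dimension form (Gao et al., 2019), says that there are no constants $\varepsilon>0$ and $c$ for which OV can be solved in time $O(N^{2-\varepsilon}D^c)$. It follows from the randomized Strong Exponential Time Hypothesis (SETH). Indeed, SETH implies that for every $\varepsilon>0$ there is a $C$ such that OV with $D=\lceil C\log N\rceil$ cannot be solved in time $O(N^{2-\varepsilon})$ (Williams, 2005).

## 3. Some Consequences of the Construction

The results of this section use the graphs of Section 4. They are proved in Section 7.

### 3.1 The Prevailing Direction of an Edge

The global IDA algorithm (Maathuis et al., 2009) weights each possible causal effect by the number of DAGs that produce it. A very coarse question about these weights is whether $x$ causes its neighbor $y$ in most of the DAGs. This is already hard.

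**Theorem 5.** *Assume the OV conjecture and let $\varepsilon>0$. Given a CPDAG and an edge $x-y$, no algorithm running in time $O(M^{2-\varepsilon})$ distinguishes the case that at least 99% of the DAGs in the MEC contain $x\to y$ from the case that at least 99% contain $y\to x$.*

### 3.2 Exact Counting for Small and Large Cliques

The algorithm of Talvitie and Koivisto is linear in $n$ for a fixed clique number $k$. An exponential dependence on $k$ turns out to be necessary for this. On dense graphs, exact counting is at least as hard as triangle detection, for which all known truly subcubic algorithms use fast matrix multiplication.

**Theorem 6.** *Consider the exact computation of $\#\mathrm{AMO}$ on split graphs.*

1. *Under SETH, it is impossible in time $2^{o(k)}n^{2-\varepsilon}$ for any $\varepsilon>0$.*
2. *If it is possible in time $O(n^c)$ with $c>2$, then triangles in $N$-vertex graphs can be detected in time $O(N^c)$.*

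## 4. The Lower Bound

### 4.1 Cliques with Pendants

We start with a family of graphs whose AMOs record the chains of a set system.

**Definition 7.** Let $K$ be a clique on $d$ vertices, the *core*. To attach a *pendant* $(S_i,t_i)$, where $\emptyset\ne S_i\subseteq K$ and $t_i\ge1$, add a clique $P_i$ of $t_i$ new vertices and join it completely to $S_i$. The pendant is *active* in an orientation if some edge points from $P_i$ to $K$.

A core with pendants is connected. It is also chordal, since the pendant vertices can be eliminated first. For $j\ge1$ put
$$g(t,j)=(t+1)(t+2)\cdots(t+j)-j!.$$
Expanding the product shows that $g$ increases with $t$ and that
$$t^j\le g(t,j)\le(t+j)^j.\tag{1}$$

**Lemma 8.** *In every AMO of a core with pendants, the active pendants form a chain $S_{i_1}\subsetneq\dots\subsetneq S_{i_r}$ with $r\ge0$. Given such a chain, let $s_0=0$ and $s_l=|S_{i_l}|$. The number of AMOs in which exactly these pendants are active is*
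$$\Big(\prod_i t_i!\Big)\cdot(d-s_r)!\prod_{l=1}^r g(t_{i_l},\,s_l-s_{l-1}).\tag{2}$$

*Proof.* An acyclic orientation induces a linear order $\pi$ of $K$ and, for each $i$, a linear order $\sigma_i$ of $S_i\cup P_i$ that agrees with $\pi$ on $S_i$. Conversely, any such orders define an acyclic orientation, since the vertices of each $P_i$ can be inserted into $\pi$.

Let $I_i$ be the set of vertices of $S_i$ with a parent in $P_i$. It is a final segment of $S_i$, and it is nonempty exactly if $i$ is active. We claim that the orientation is moral if, and only if,

- (a) $S_i$ is a prefix of $\pi$ for every active $i$, and
- (b) the sets $I_i$ are pairwise disjoint.

Suppose the orientation is moral and $i$ is active. The last vertex $x$ of $S_i$ has a parent $v\in P_i$. Every predecessor of $x$ in $\pi$ is also a parent of $x$, so it is adjacent to $v$ and lies in $S_i$. This gives (a). A vertex in two of the sets $I_i$ would have two nonadjacent parents, which gives (b). Conversely, under (a) and (b), the parents of a vertex of $P_i\cup I_i$ lie in the clique $S_i\cup P_i$, and those of any other vertex lie in $K$.

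By (a), the active sets are nested. By (b), they are distinct. Fix such a chain and let $j_l=s_l-s_{l-1}$. There are $(d-s_r)!\prod_l j_l!$ orders $\pi$ satisfying (a). For each of them, (b) says that $|I_{i_l}|\le j_l$ for all $l$.

For a pendant with $t$ vertices, there are $(t+j)!/j!$ orders $\sigma$ with $|I|\le j$, and $t!$ of these have $I=\emptyset$. So an inactive pendant contributes $t!$. An active one, together with its factor $j!$ from the choice of $\pi$, contributes
$$j!\,\big((t+j)!/j!-t!\big)=t!\,g(t,j).\qquad\blacksquare$$

We call (2) without the common factor $\prod_i t_i!$ the *weight* of the chain.

**Example 1.** Attach the pendants $(\{1\},1)$ and $(\{1,2\},1)$ to the core $\{1,2,3\}$. The empty chain has weight 6, the chains with one member have weights 2 and 4, and the chain with both has weight 1. The graph has 13 AMOs, and only one of them is due to the containment $\{1\}\subset\{1,2\}$. ⋄

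### 4.2 The Reduction

Let $\mathcal A,\mathcal B$ be an OV instance, and let $\nu$ be the number of pairs $(X,Y)\in\mathcal A\times\mathcal B$ with $X\subseteq Y$. Take the core $K=[3D]$, and pad the sets $X\in\mathcal A$ and $Y\in\mathcal B$ to
$$\hat X=X\cup\{D+1,\dots,2D-|X|\},\qquad \hat Y=Y\cup\{D+1,\dots,3D-|Y|\}.$$
Then $|\hat X|=D$ and $|\hat Y|=2D$, and $\hat X\subseteq\hat Y$ holds if, and only if, $X\subseteq Y$. So there are $\nu$ chains with two members and no longer chains.

We want these chains to dominate. Giving all pendants the same large size $t$ does not achieve this, because $\hat Y$ alone and the chain $\hat X\subsetneq\hat Y$ then both have weight of degree $2D$ in $t$. If the pendants of $\mathcal A$ have size $t^2$ instead, a single set still has degree $2D$, but a pair has degree $3D$.

Accordingly, let $t=16D$, and let $G(\mathcal A,\mathcal B)$ have the pendants $(\hat X,t^2)$ for $X\in\mathcal A$ and $(\hat Y,t)$ for $Y\in\mathcal B$. This graph has size $O(ND^4)$ and clique number $O(D^2)$. Put
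$$w=D!\,g(t^2,D)\,g(t,D),\qquad\Lambda=w\prod_i t_i!.$$

**Proposition 9.** *Let $D\ge2$, and suppose that neither list repeats a set. Then $G(\mathcal A,\mathcal B)$ has exactly $\nu\Lambda$ AMOs with two active pendants. It has at most $3\cdot4^{-D}\Lambda\le2^{-D}\Lambda$ other AMOs.*

*Proof.* Every chain with two members has weight $w$, which gives the first claim. By (1) we have $w\ge D!\,t^{3D}$. The weights of the empty chain, of a single $\hat X$ and of a single $\hat Y$ therefore satisfy, respectively,
$$\frac{(3D)!}{w}\le\Big(\frac{9D^2}{t^3}\Big)^D,\qquad
\frac{(2D)!\,g(t^2,D)}{w}\le\Big(\frac{2D}{t}\Big)^D,\qquad
\frac{D!\,g(t,2D)}{w}\le\Big(\frac4t\Big)^D.$$
Each bound is at most $8^{-D}$, and there are at most $1+2\cdot2^D\le3\cdot2^D$ such chains. ∎

We widen this gap by taking copies. The next lemma lets us keep the graph connected.

**Lemma 10.** *Let $G^*$ have $n$ vertices, and let $z$ be adjacent to all the others. Every AMO of $G^*-z$ extends to at least one and at most $n$ AMOs of $G^*$.*

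*Proof.* Making $z$ a source gives one extension. In any other extension, the parents of $z$ form a clique with a last vertex $v$. All other parents of $z$ are parents of $v$. By acyclicity, all parents of $v$ are parents of $z$. Hence $v$ determines the extension. ∎

*Proof of Theorem 2.* Given an OV instance, remove repeated sets and enlarge the ground set so that $D\ge10$. We may now assume $N\le2^D$. Let
$$R=\lceil N^{\gamma/(1-\gamma)}\rceil\,D^a$$
for an integer constant $a$. Let $G^*$ consist of $R$ disjoint copies of $G(\mathcal A,\mathcal B)$ and one vertex adjacent to all others. It is connected and chordal, with $n\ge R$ vertices and size $M=O(RND^4)$.

Since $N^\gamma\le(R/D^a)^{1-\gamma}$, we have $M^\gamma=O(RD^{4\gamma-a(1-\gamma)})$. Also, $\log_2n\le\log_2R+O(D)$. So if $a$ is large enough in terms of $\gamma$ and $\delta$, then $M^\gamma\le R$, $\log_2 n\le R$, and the clique number is at most $n^\delta$.

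Call an AMO of $G^*$ *revealing* if some copy has two active pendants. By Proposition 9 and Lemma 10, the number of AMOs that are not revealing is at most
$$n\,(2^{-D}\Lambda)^R\le2^{-9R}\Lambda^R.\tag{3}$$
If $\nu=0$, no AMO is revealing. If $\nu\ge1$, then $\#\mathrm{AMO}(G^*)\ge\Lambda^R$.

For the first claim, we may assume $\varepsilon<1$. An estimate within a factor of $2^{M^\gamma}\le2^R$ is at most $2^{-8R}\Lambda^R$ if $\nu=0$, and at least $2^{-R}\Lambda^R$ otherwise. The number $\Lambda^R$ is an explicit product, and it can be computed within a factor of 2 in time $\tilde O(M)+D^{O(1)}$. As $M\le N^{1/(1-\gamma)}D^{O(1)}$, we would solve OV in time
$$\big(N^{2-\varepsilon/(1-\gamma)}+N^{1/(1-\gamma)}\big)\,D^{O(1)}.$$
Both exponents are below 2, contradicting the conjecture.

For the second claim take $\gamma=0$. If $\nu\ge1$, then by (3) a uniform AMO is revealing with probability at least $0.999$. The output of the sampler is then revealing with probability at least $0.009$. In that case its active pendants name a pair $X\subseteq Y$, which we can verify. A constant number of samples, with a time limit given by Markov's inequality, thus solves OV in time $(N^{2-\varepsilon}+N)D^{O(1)}$. ∎

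## 5. The Clique-Balancing Algorithm

We now show that containment queries are the only obstacle to subquadratic time.

### 5.1 Flowers, Runs and Known Properties

Let $G$ be chordal, and let $\Pi$ be its set of maximal cliques. Let $T$ be a forest consisting of one rooted clique tree for each component of $G$. Its nodes are the members of $\Pi$, and the nodes containing any given nonempty clique form a subtree. The *label* of an edge is the intersection of its ends, and the labels are the minimal separators of the components. The forest can be computed in linear time, $|\Pi|\le n$, and $\sum_{K\in\Pi}|K|\le M$ (Blair and Peyton, 1993). Hence the label sizes also sum to at most $M$. Note that $k\le\min\{n,\sqrt{2M}\}$.

For a label $S$, take the subtree of nodes containing $S$ and delete the edges whose label is exactly $S$. The remaining components are the *$S$-flowers* of WBL. In addition, we call each tree of $T$ an $\emptyset$-flower. A flower $F$ always comes with its separator $S_F$.

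Let $H_F$ be the graph induced by $\bigcup_{K\in F}K\setminus S_F$. It is connected and completely joined to $S_F$. Removing $S_F$ from all nodes of $F$ gives a clique tree of $H_F$, which we root at its top node.

The *forbidden prefixes* $\mathrm{FP}(K)$ of a node $K$ in a rooted clique tree are the labels on the path from the root to $K$ that are contained in $K$. They form a chain. We use the following results of WBL (Theorem 17, Corollary 18, Proposition 25 with its proof, and Lemmas 44 and 45).

**Proposition 11 (WBL).** *Let $H$ be a connected chordal graph with a rooted clique tree. For each maximal clique $K$ one can compute in linear time a partition $\mathcal C_H(K)$ of $H-K$ into connected induced subgraphs $H'$, and a minimal separator $P(H')$ for each of them, with the following properties.*

1. *Each $H'$ is the graph of a $P(H')$-flower of $H$.*
2. *The AMOs of $H$ correspond bijectively to the choices of a maximal clique $K$, a permutation of $K$ with no prefix in $\mathrm{FP}(K)$, and an AMO of each $H'\in\mathcal C_H(K)$.*
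3. *The AMO for such a choice extends the chosen AMOs and has a topological ordering that starts with the chosen permutation. The parents outside $H'$ of each vertex of $H'$ are exactly $P(H')$.*

For a minimal separator $P$ of $H_F$, every maximal clique of $G$ containing $S_F\cup P$ lies in $F$. So the $P$-flowers of $H_F$ are the $(S_F\cup P)$-flowers of $G$, and the recursion stays among the flowers of $G$.

A *run from $F$* starts with a *step* $(F,K)$. This step picks a clique $K\in F$ and *places* the vertices of $K\setminus S_F$ in an order that has no forbidden prefix in the clique tree of $H_F$. The run continues from each flower given by $\mathcal C_{H_F}(K\setminus S_F)$. We write $\phi_F(K)$ for the number of orders allowed at the step $(F,K)$.

A *run of $G$* consists of one run from each $\emptyset$-flower. Induction on Proposition 11 gives three facts.

- **(R1)** The runs of $G$ correspond bijectively to the AMOs of $G$.
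- **(R2)** Every vertex is placed exactly once. If it is placed at $(F,K)$, its parents are $S_F$ and its predecessors in $K\setminus S_F$.
- **(R3)** A flower visited at depth $i$ has $|S_F|\ge i$. The graphs $H_F$ visited at the same depth are vertex-disjoint.

### 5.2 Basics of Clique-Balancing

Fix positive weights $W(K)$ for $K\in\Pi$, and let
$$Z_F=\sum_{K\in F}\phi_F(K)\,W(K).$$
At a flower $F$, the *$W$-sampler* picks $K$ with probability $\phi_F(K)W(K)/Z_F$ and then chooses an allowed order uniformly. The same weights are used in all subproblems. By (R1), it outputs the AMO $\alpha$ with probability
$$q(\alpha)=\prod_{(F,K)}\frac{W(K)}{Z_F},\tag{4}$$
where the product ranges over the steps of the run of $\alpha$.

The next lemma is a form of the classical fact that all clique trees of a graph have the same multiset of labels (see Blair and Peyton, 1993).

**Lemma 12.** *Every run of $G$ picks each maximal clique exactly once. The multiset of the separators $S_F$ of the visited flowers is the same for all runs.*

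*Proof.* Fix a run. Let $Q$ be a nonempty clique, and let $v$ be its last vertex in the resulting AMO. By (R2), the step $(F,K)$ that places $v$ satisfies $Q\subseteq K$ and $Q\not\subseteq S_F$. Conversely, any step with these two properties places $v$, because $S_F$ precedes $K\setminus S_F$. So there is exactly one such step.

For maximal $Q$, this is the first claim. For general $Q$, it follows that the number of steps with $Q\subseteq S_F$ is $|\{K\in\Pi:Q\subseteq K\}|-1$, whatever the run. Downward induction on $|Q|$ shows that the number of steps with $S_F=Q$ is independent of the run as well. Finally, every run visits all $\emptyset$-flowers. ∎

We say that $W$ is *balanced with errors $\eta_F$* if there is a number $z(S)>0$ for each label $S$ such that
$$|\ln Z_F-\ln z(S)|\le\eta_F\quad\text{for every $S$-flower }F.$$
There is no condition on the $\emptyset$-flowers, and for them we put $\eta_F=0$.

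**Proposition 13.** *Let $W$ be balanced with errors that sum to at most $\eta$ along every run of $G$. Then every AMO $\alpha$ satisfies*
$$e^{-2\eta}\le q(\alpha)\cdot\#\mathrm{AMO}(G)\le e^{2\eta}.$$

*Proof.* In (4), replace $Z_F$ by $z(S_F)$ whenever $S_F\ne\emptyset$. This changes the product by a factor between $e^{-\eta}$ and $e^\eta$. By Lemma 12, the new product does not depend on $\alpha$. Hence any two values of $q$ differ by a factor of at most $e^{2\eta}$. Their average is $1/\#\mathrm{AMO}(G)$. ∎

For small $\eta$, one run therefore solves both problems. Its output $\alpha$ is almost uniform, and $1/q(\alpha)$ approximates the size of the class.

### 5.3 The Algorithm

The *$j$-blocks* are the components of $T$ after deleting all edges whose label has size at most $j$. Let $F$ be a flower with $|S_F|=j$. The labels inside $F$ are larger than $S_F$, so $F$ lies in one $j$-block $B$. Moreover,
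$$F=\{K\in B: S_F\subseteq K\},\tag{5}$$
since every label on the path from $F$ to such a $K$ contains $S_F$ and has size greater than $j$. Thus computing $Z_F$ is a weighted containment query.

> **Algorithm 1: Clique-Balancing**
>
> Set $W(K)=1$ for all $K\in\Pi$. For $j=k-1,\dots,1$:
>
> 1. For each flower $F$ with $|S_F|=j$, compute an estimate $\hat Z_F>0$ of the current value of $Z_F$.
> 2. Choose a factor $\lambda_B>0$ for each $j$-block $B$. Require $\lambda_B\hat Z_F=\lambda_{B'}\hat Z_{F'}$ whenever an edge with a label $S$ of size $j$ joins the $S$-flowers $F\subseteq B$ and $F'\subseteq B'$.
> 3. Multiply all weights in $B$ by $\lambda_B$, for each $j$-block $B$.
>
> Run the $W$-sampler. Return its output $\alpha$ and $1/q(\alpha)$.

The edges with labels of size $j$ form a forest on the $j$-blocks, so a traversal solves the equations in step 2. One free factor remains for each $(j-1)$-block. We choose it so that the top node of this block has weight 1 after step 3.

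**Lemma 14.** *The final weights are balanced with errors $\eta_F=|\ln(\hat Z_F/Z_F)|$, where $Z_F$ is taken at the time of the estimate.*

*Proof.* Let $|S|=j$. The $S$-flowers are connected to one another by edges labelled $S$. After round $j$, their rescaled estimates therefore have a common value $z(S)$, and the balance condition holds for $S$. In every later round, all nodes containing $S$ lie in one block. Their weights are multiplied by a common factor, which preserves the condition. ∎

**Example 2.** The running example of WBL has the cliques $K_1=\{1,2,3\}$, $K_2=\{2,3,4,5\}$ and $K_3=\{2,3,5,6\}$, which form a path rooted at $K_1$. Round 3 gives $W(K_2)=W(K_3)$. Round 2 gives $W(K_1)=2W(K_2)+W(K_3)$. Up to scaling, $W=(3,1,1)$, and the $\emptyset$-flower has $Z=6\cdot3+20+16=54$. A run that picks $K_1,K_2,K_3$ in this order has probability $\frac3{54}\cdot\frac13\cdot1=\frac1{54}$. ⋄

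Two lemmas, proved in Section 7, cover the implementation. Put $\theta_F(K)=\phi_F(K)/|K\setminus S_F|!$.

**Lemma 15.** *We have $1/3\le\theta_F(K)\le1$. After a setup of $\tilde O(kM)$ operations:*

1. *$\theta_F(K)$ can be found with $\tilde O(1+|S_F|)$ operations;*
2. *$Z_F$ can be evaluated directly from (5) with $\tilde O(M)$ operations;*
3. *the $W$-sampler can be run, and $q(\alpha)$ computed, with $\tilde O(kM)$ operations and failure probability $O(M^{-2})$.*

**Lemma 16.** *Suppose that the errors $\eta_F$ sum to at most 1 along every run from every flower. Then Algorithm 1 can be executed with floating-point numbers of $O(\log M)$ bits. Rounding adds at most $M^{-3}$ to each $\eta_F$. It causes a relative error $O(M^{-2})$ in the computed value of $q(\alpha)$ and a total variation error $O(M^{-2})$ in the sampler.*

*Proof of Theorem 3, part 1.* Each edge of $T$ accounts for at most two flowers, so step 1 treats at most $2n$ flowers in total. Evaluate each $Z_F$ directly, in total time $\tilde O(nM)$. The remaining work, including the identification of the flowers by sorting the pairs $(B,S_F)$, takes time $\tilde O(kM)$. Only rounding errors occur, and a run has at most $n$ steps. So Proposition 13 applies with $\eta\le M^{-2}$. ∎

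### 5.4 Balancing with an Algorithm for Orthogonal Vectors

An OV algorithm only says whether a containment exists. We first turn it into a listing algorithm. For this we combine the treatment of large sets and the hashing of Gao et al. (2019) with the grouping technique of Vassilevska Williams and Williams (2018). Put $h=\lceil M^{3/4}\rceil$.

**Lemma 17.** *If the OV conjecture is false, there is a $\beta\in(0,1/40]$ with the following property. Suppose we are given nonempty query sets and an ordered list of nonempty data sets, of total size $O(M)$. Then in time $\tilde O(M^{2-\beta})$ we can list the first $h+1$ supersets of each query, or all of them if there are fewer. The failure probability is at most $M^{-3}$.*

The proof is in Section 7. To pass from these lists to sums, we use priority sampling.

**Proposition 18 (Duffield et al., 2007; Szegedy, 2006; see also Daliri et al., 2023).** *Give items with weights $u_i>0$ the priorities $u_i/\xi_i$, where the $\xi_i$ are independent and uniform in $(0,1]$. Let $\tau$ be the $(h+1)$-st largest priority, or 0 if there are at most $h$ items. Put $\hat u_i=\max\{u_i,\tau\}$ for the $h$ items of largest priority, and $\hat u_i=0$ for the others. Then $\mathbb E\,\hat u_i=u_i$, the $\hat u_i$ are pairwise uncorrelated, and $\sum_i\operatorname{Var}\hat u_i\le(\sum_iu_i)^2/(h-1)$.*

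That a fast OV algorithm can estimate a number of orthogonal pairs is known (Dell and Lapinskas, 2021). Here, however, up to $2n$ estimates feed into one another. Proposition 13 controls this dependence: only the errors along one run count, and a run contains few flowers that need an estimate at all.

*Proof of Theorem 3, part 2.* Let $\kappa=M^{\beta/2}$. The label sizes sum to at most $M$, so at most $2M/\kappa$ flowers have $|S_F|>\kappa$. We evaluate these directly, in time $\tilde O(M^2/\kappa)$.

Consider a round $j\le\kappa$. Give each $K\in\Pi$ with $|K|>j$ the weight $u(K)=(|K|-j)!\,W(K)$, so that
$$Z_F=\sum_{K\in F}\theta_F(K)\,u(K).$$
Draw priorities and sort the cliques by decreasing priority. Add the name of the respective $j$-block as a new element to each clique $K$ and each separator $S_F$. By (5), the supersets of the query for $F$ are now exactly the members of $F$. Lemma 17 lists the first $h+1$ of them, which suffices to compute
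$$\sum_{K\in F}\theta_F(K)\,\hat u(K),$$
where $\hat u$ refers to priority sampling within $F$.

If $|F|\le h$, this sum equals $Z_F$. Otherwise it has mean $Z_F$ and, since $1/3\le\theta_F\le1$, variance at most $9Z_F^2/(h-1)$. By Chebyshev's inequality, its relative error is at most $6/\sqrt{h-1}$ with probability at least $3/4$. Let $\hat Z_F$ be the median of $O(\log M)$ independent repetitions. With probability $1-O(M^{-2})$, all estimates in all rounds then satisfy $\eta_F=O(h^{-1/2})$.

Apart from rounding, $\eta_F$ is nonzero only if $1\le|S_F|\le\kappa$ and $|F|>h$. By (R3), such a flower is visited at depth at most $\kappa$. Its graph $H_F$ has at least $|F|>h$ vertices, so a run contains at most $n/h$ such flowers at each depth. The errors along any run from any flower therefore sum to at most
$$O\Big(\kappa\cdot\frac nh\cdot h^{-1/2}\Big)+M^{-2}=O\big(M^{1/80+1/4-3/8}\big)=O(M^{-1/10}).$$
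Lemma 14, Lemma 16 and Proposition 13 give the claimed accuracy.

The calls to Lemma 17 take time $\tilde O(\kappa M^{2-\beta})$. Evaluating the listed terms takes time $\tilde O(h\sum_F|S_F|)=\tilde O(M^{7/4})$. All remaining work takes time $\tilde O(kM)=\tilde O(M^{3/2})$. Together with the direct evaluations, the total is $\tilde O(M^{2-\beta/2})$. We abort if a random failure makes the algorithm exceed this bound. ∎

*Proof of Theorem 1.* Statements 2 and 3 each imply statement 1, by Theorem 2 with $\gamma=0$. Statement 1 implies both of them, by part 2 of Theorem 3, with inputs of bounded size handled by exhaustive search. ∎

## 6. Conclusion

Measured in the size of the CPDAG, the optimal exponent for approximate counting and almost uniform sampling of Markov equivalent DAGs is at most 2. It equals 2 precisely if the OV conjecture holds. Under this conjecture, no refinement of Clique-Picking, and no other method, can be truly subquadratic.

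Two questions remain open. For exact counting we have proved lower bounds only. The answer can have $\Theta(n\log n)$ bits, and we do not claim a matching bound on the bit complexity. We also do not know whether the exponent $2-2\gamma$ in Theorem 2 is optimal for $\gamma>0$.

## 7. Missing Proofs

### 7.1 Proofs for Section 3

*Proof of Theorem 5.* Take an OV instance without repeated sets. Add two new elements $x,y$ to the ground set, and pad it to size $D\ge10$. Insert $y$ into every set of both lists. Then add the set $\{x\}$ to both lists. The contained pairs are now the original ones and the *dummy pair* $(\{x\},\{x\})$.

Build $G(\mathcal A,\mathcal B)$, but give the pendant of $\{x\}\in\mathcal B$ the size $t/2=8D$. By (1), the weight $w'$ of the dummy pair satisfies
$$(8/17)^D\le\frac{w'}w=\frac{g(8D,D)}{g(16D,D)}\le(9/16)^D.$$
Shrinking a pendant only lowers weights, so the chains with fewer than two members still have total weight at most $3\cdot4^{-D}w$.

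By the proof of Lemma 8, active sets are prefixes of the order on the core. Hence an active dummy pair forces $x\to y$, and an active original pair forces $y\to x$. If there is no original pair, the fraction of AMOs with $y\to x$ is at most $3(17/32)^D<0.01$. If there is one, the fraction with $x\to y$ is at most $(9/16)^D+3\cdot4^{-D}<0.01$. The graph has size $O(ND^4)$, so the theorem follows. ∎

*Proof of Theorem 6.* Use the sets $\hat X,\hat Y$ of Section 4.2 with pendants of size 1, allowing repeated sets. This gives a split graph with clique number $3D$. Since $g(1,j)=j\cdot j!$, Lemma 8 yields
$$\#\mathrm{AMO}=(3D)!+\big(|\mathcal A|+2|\mathcal B|\big)\,D\cdot D!\,(2D)!+\nu\,D^2(D!)^3.$$
So the count determines $\nu$.

For $D=\lceil C\log N\rceil$ we have $2^{o(k)}=N^{o(1)}$. An algorithm as in part 1 would thus solve OV in time $O(N^{2-\varepsilon/2})$ for every $C$, where we may assume $\varepsilon<1$. This contradicts SETH.

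For part 2, let $(V,E)$ be a graph on $N$ vertices with neighborhoods $\Gamma(v)$. Two counts on split graphs with $5N$ vertices give, in additional time $\tilde O(N^2)$, the numbers
$$\nu_1=|\{(u,v):\Gamma(u)\subseteq V\setminus\Gamma(v)\}|,\qquad
\nu_2=|\{(u,v):\Gamma(u)\cup\{u\}\subseteq V\setminus\Gamma(v)\}|.$$
Their difference counts the ordered pairs of adjacent vertices without a common neighbor. Hence the graph is triangle-free if, and only if, $\nu_1-\nu_2=2|E|$. ∎

### 7.2 Proofs for Section 5

*Proof of Lemma 15.* Let $X_1\subsetneq\dots\subsetneq X_\ell\subsetneq K$ be the forbidden prefixes of $K$ in $T$. Put $s=|K|$ and $x_l=|X_l|$. Let $K\in F$, $S=S_F$ and $j=|S|$.

If an edge above $K$ has a label $X$ with $S\subsetneq X\subseteq K$, then all labels between this edge and $K$ contain $X$, so the edge lies inside $F$. Conversely, all labels inside $F$ strictly contain $S$. The forbidden prefixes at the step $(F,K)$ are therefore $X_i\setminus S,\dots,X_\ell\setminus S$. Here $i$ is the least index with $S\subsetneq X_i$, or $\ell+1$ if there is none.

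Thus $\theta_F(K)$ depends only on $K$, $j$ and $i$, and we write it as $\theta_K(j,i)$. Classifying the forbidden permutations by their longest forbidden prefix gives
$$\theta_K(j,i)=1-\sum_{l=i}^{\ell}\binom{s-j}{x_l-j}^{-1}\theta_K(x_l,l+1).\tag{6}$$
For every $r$ we have $\sum_{a=1}^{r-1}\binom ra^{-1}\le2/3$. This is checked directly for $r\le5$. For $r\ge6$ the sum is at most $2/r+(r-3)/\binom r2\le4/r$, as in the analysis of rejection sampling by WBL. So the coefficients in (6) sum to at most $2/3$, and $\theta_K(j,i)\ge1/3$.

In the setup, we represent the chain of $K$ by storing, for each vertex of $K$, the first index of a set $X_l$ containing it, or $\ell+1$ if there is none. The chain of a child consists of the label $X$ of its parent edge and the members of the parent's chain contained in $X$. It can be obtained with $\tilde O(k)$ operations. Next we compute $\theta_K(x_l,l+1)$ for $l=\ell,\dots,1$ from (6), and then all $\theta_K(j,i)$ by suffix sums. With a table of factorials, this takes $O(s^2)$ operations for $K$ and $O(kM)$ in total.

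For part 1, take the largest stored index of a vertex of $S$, and add one if the set with that index equals $S$. The result is $i$. For $S=\emptyset$ we have $i=1$.

For part 2, mark $S_F$, scan the cliques of the block, and apply part 1 to those containing $S_F$.

For part 3, consider a visited flower $F$. Compute the maximal cliques of $H_F$, add $S_F$ to each, and look them up in a dictionary for $\Pi$. This gives the members of $F$ and the value $Z_F$. Draw $K$, and then draw random orders until an allowed one appears. As $\theta_F(K)\ge1/3$, $O(\log M)$ trials fail with probability at most $M^{-3}$. Proposition 11 supplies the next flowers.

Since $S_F$ is completely joined to $H_F$, this step takes $\tilde O\big(\sum_{v\in H_F}(1+\deg_Gv)\big)$ operations. By (R3), the total is $\tilde O(M)$ for each of at most $k$ depths. Formula (4) gives $q(\alpha)$. ∎

*Proof of Lemma 16.* Use mantissas of $C\log M$ bits for a large constant $C$. The coefficients in (6) sum to at most $2/3$ and all values are at least $1/3$. Hence the computed values of $\theta$ have relative error $M^{-C+O(1)}$. All other arithmetic consists of additions, multiplications and divisions of positive numbers.

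In each round we regard the stored weights as exact, as Lemma 14 permits. Rounding then affects the balance condition for $S$ in three places:

- the evaluation of $\hat Z_F$;
- the at most $n$ equations of step 2 that link the $S$-flowers;
- the at most $k$ rescalings of each weight from this round on.

Each adds $M^{-C+O(1)}$ to $\eta_F$. The same bound holds for the errors in (4) and in the probabilities used by the sampler.

The numbers $\xi_i$ in Section 5.4 can be truncated too. With probability $1-O(M^{-2})$, all of them exceed $M^{-10}$, and no two priorities in a sorting are within a factor $1+M^{-10}$ of each other. Truncation then leaves the order unchanged and acts as one more rounding.

It remains to bound the exponents. Consider the weights after round $j$, and an edge whose label $S$ has size at least $j$. Let its ends be $K\in F$ and $K'\in F'$, where $F$ and $F'$ are $S$-flowers. All separators of $H_F$ have been balanced by now. Proposition 13, applied to $H_F$, shows that each run from $F$ has probability $\Omega(1/n!)$. A run that starts with $K$ has probability at most $W(K)/Z_F$, so
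$$\Omega(1/n!)\le W(K)/Z_F\le1.$$
The same holds for $K'$ and $F'$, and $Z_F/Z_{F'}=\Theta(1)$ by balance. Adjacent weights in a $(j-1)$-block thus differ by a factor of $O(n!)$. The top node of the block has weight 1, so $|\log W(K)|=O(n^2\log n)$ for all $K$. The numbers formed in the next round therefore have polynomially bounded exponents, which fit into $O(\log M)$ bits. ∎

*Proof of Lemma 17.* Suppose OV can be solved in time $O(N^{2-\varepsilon}D^c)$, where we may assume $\varepsilon\le1\le c$. By repetition, we make its error probability at most $M^{-6}$. Put $\beta=\varepsilon/(20(c+1))\le1/40$.

Only $O(M^{1-\beta})$ sets have more than $M^\beta$ elements. We compare each of them with all sets on the other side, in total time $\tilde O(M^{2-\beta})$. The results are merged into the lists at the end.

For the remaining sets, choose $L=\lceil 6\log_2 M\rceil+O(1)$ independent random functions $f_i$ from the occurring elements to $[\lceil2M^\beta\rceil]$. Replace each set $X$ by
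$$\{(i,f_i(x)):x\in X,\ i\le L\}.$$
Containments are preserved. If $x\in X\setminus Y$, then $f_i(x)\in f_i(Y)$ has probability at most $1/2$ for each $i$. So a given pair becomes a false containment with probability at most $2^{-L}$. The new ground set has size $D=\tilde O(M^\beta)$.

Split the queries into groups of at most $b=\lceil M^{1/10}\rceil$ sets, and split the data list into consecutive groups of that size. A query is *finished* once $h+1$ of its supersets have been found. For each query group, go through the data groups in order. Ask the OV algorithm whether an unfinished query of the group has a superset in the current data group. If so, compare all pairs from the two groups and extend the lists.

Each positive answer extends the list of an unfinished query, so there are $O(Mh)$ positive answers. The time is
$$\tilde O\big((M/b)^2\,b^{2-\varepsilon}D^c+Mh\,b^2D\big)=\tilde O\big(M^{2-\varepsilon/10+c\beta}+M^{1.95+\beta}\big)=\tilde O(M^{2-\beta}).$$
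A union bound over the $O(M^2)$ pairs and calls gives the claimed failure probability. ∎
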